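\documentclass[preprint,number]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithmic}
\usepackage[algosection,algoruled,vlined]{algorithm2e}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of the Error Bound for Randomized LU Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The randomized LU algorithm of Shabat, Shmueli, Aizenbud and Averbuch builds a low rank
triangular factorization from a Gaussian sketch. The known proof of its error bound rests on
two tail estimates that come from the joint eigenvalue density of a Wishart matrix. This paper
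gives a short, self-contained proof that needs neither. The error is controlled by a product of
two independent matrix norms. Each norm is estimated by applying the matrix to one Gaussian
vector, so that only chi distributions appear. The resulting theorem is slightly stronger than
the original: one of its two parameters disappears, together with the corresponding failure
probability. A second error bound, originally derived from the theory of subgaussian matrices,
follows by substitution.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

A low rank approximation of a large $m\times n$ matrix $A$ can often be computed from a sketch
$AG$, where $G$ is a random matrix with a small number $l$ of columns. Shabat, Shmueli, Aizenbud
and Averbuch \cite{SSAA} combined this idea with Gaussian elimination. Their algorithm keeps
$k\le l$ columns of a rank revealing LU decomposition of the sketch and projects $A$ onto their
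span. It returns permutation matrices $P,Q$ and triangular factors $L,U$, of sizes $m\times k$
and $k\times n$. Their main result \cite[Theorem 4.3]{SSAA} is an estimate
\[
\|LU-PAQ\|\le C\,\sigma_{k+1}(A),
\]
in which both the factor $C$ and the probability of failure are explicit.

The argument in \cite{SSAA} is a reduction to earlier results, and most of its depth lies in two
quoted estimates for the extreme singular values of a Gaussian matrix. We show that the theorem,
with all of its constants, can be proved without them. The proof has two steps. First, a vector
that is orthogonal to the retained columns is almost annihilated by the sketch, and this bounds
the error in terms of $\|R\|\,\|H^\dagger\|$ for two independent Gaussian matrices $R$ and $H$.
Second, this product is estimated by using twice the inequality $\|Mg\|\ge\|M\|\,|v^Tg|$, where
$v$ is a leading right singular vector of $M$. Apart from the singular value decomposition, the
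only prerequisites are textbook formulas for the chi distribution and the gamma function.

Section \ref{sec:related} describes the earlier proofs and the ideas borrowed here. Section
\ref{sec:prelim} contains the definitions and two elementary lemmas. Section \ref{sec:lu} recalls
the algorithm, proves its error bound, and deduces the second bound \cite[Theorem 4.10]{SSAA}. The
variant of the algorithm that uses a subsampled Fourier transform is not considered.

\section{Related Work}
\label{sec:related}

The proof in \cite{SSAA} follows Martinsson, Rokhlin and Tygert \cite{MRT}. A chain of triangle
inequalities reduces the problem to finding a matrix $F$ for which both $\|F\|$ and $\|AGF-A\|$
are small. Such a matrix is constructed in \cite{MRT}, using the bound of Chen and Dongarra
\cite{CD} for the smallest singular value of a Gaussian matrix and the bound of Goldstine and von
Neumann \cite{GvN} for the largest. Both bounds are obtained by integrating the joint eigenvalue
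density of a Wishart matrix, and each contributes one term to the failure probability. The second
bound in \cite{SSAA} repeats the argument with the subgaussian estimates of \cite{LPRT}.

The other standard approach to Gaussian sketches is that of Halko, Martinsson and Tropp
\cite{HMT}. Their deterministic estimate \cite[Theorem 9.1]{HMT}, which has a precursor in
\cite{BMD}, concerns the projection onto the whole range of $AG$. Their spectral norm bounds then
use \cite{CD} together with Gaussian comparison and concentration inequalities. Lemma
\ref{lem:det} below is a variant of the deterministic estimates in \cite{MRT,BMD,HMT,SSAA}, and
it uses their partition of $G$ along the singular vectors of $A$.

Later papers analyze other ways of combining randomization with elimination, including sparse
sketches \cite{ASA}, two-sided sketches \cite{DGR}, skeleton selection \cite{DM} and random
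pivoting \cite{GW,DG}. The theorem considered here is quoted and used in \cite{ZM}. We know of no
published proof of it other than the original one.

Estimating a norm by means of a random vector is an old idea; see Dixon \cite{Dixon}. The closest
precedent for our probabilistic step is the work of Sankar, Spielman and Teng
\cite[Lemma 3.2 and Theorem 3.3]{SST}. They apply the inverse of a square Gaussian matrix to a
random vector, and they identify the length of a column of the inverse with a reciprocal distance.
We borrow both devices. What we add is a choice of test function that turns their comparison into
a bound on the Laplace transform of the smallest singular value, for every rectangular shape. The
same comparison handles the largest singular value, and the two estimates combine into one tail
bound whose constants are good enough for \cite[Theorem 4.3]{SSAA}.

\section{Preliminaries}
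\label{sec:prelim}

All matrices are real. We write $\|\cdot\|$ for the Euclidean and spectral norms, $M^\dagger$ for
the pseudo-inverse, and $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ for the singular values, continued by
zeros. An empty matrix has norm zero. A matrix or vector is called \emph{Gaussian} if its entries
are independent standard normal variables. The symbol $\chi_j$ denotes the length of a Gaussian
vector in $\mathbb{R}^j$. Each occurrence of such a symbol inside an expectation is independent of
all the other variables there. Throughout,
\begin{equation}
\label{eq:range}
1\le k\le l\le\min(m,n),\qquad d=l-k+1,\qquad r=n-k,\qquad \rho=k(l-k)+1 .
\end{equation}
This is the range of $k$ and $l$ covered by the proof in \cite{SSAA}; see Remark \ref{rem:range}.

\subsection{Rank Revealing LU (RRLU)}

\begin{definition}
\label{def:rrlu}
An RRLU decomposition of order $k$ of an $m\times l$ matrix $Y$ is a factorization
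\[
PYQ_y=\begin{pmatrix}L_{11}&0\\ L_{21}&I_{m-k}\end{pmatrix}
\begin{pmatrix}U_{11}&U_{12}\\ 0&U_{22}\end{pmatrix}
\]
with permutation matrices $P,Q_y$, a unit lower triangular $k\times k$ block $L_{11}$ and an upper
triangular $k\times k$ block $U_{11}$, such that $\sigma_k(L_{11}U_{11})\ge\sigma_k(Y)/\rho$ and
$\|U_{22}\|\le\rho\,\sigma_{k+1}(Y)$. If $l=k$, the blocks $U_{12}$ and $U_{22}$ are empty.
\end{definition}

Pan \cite{Pan} proved that such decompositions exist, and computing one is a step of the algorithm.
Let $L_y$ consist of the first $k$ columns of the left factor, and $U_y$ of the first $k$ rows of
the right factor. The only nonzero block of $PYQ_y-L_yU_y$ is $U_{22}$, so by definition
\begin{equation}
\label{eq:rrlu}
\|PYQ_y-L_yU_y\|\le\rho\,\sigma_{k+1}(Y).
\end{equation}

\subsection{Gaussian Test Vectors}

Lemma \ref{lem:test} is the comparison of \cite{SST}, written for a general test function.

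\begin{lemma}
\label{lem:test}
Let $M$ be a random matrix with $j$ columns, and let $Z$ be a random variable such that $\|Mv\|$
is distributed as $Z$ for every fixed unit vector $v$. Then, for every nondecreasing
$\phi:[0,\infty)\to[0,\infty)$,
\[
\E\,\phi(\|M\|\chi_1)\le\E\,\phi(Z\chi_j).
\]
\end{lemma}

\begin{proof}
Let $g\in\mathbb{R}^j$ be Gaussian and independent of $M$. Conditioning on $g$ shows that the right
side equals $\E\,\phi(\|Mg\|)$. Now condition on $M$, and let $v$ be a leading right singular
vector. Then $\|Mg\|\ge\|M\|\,|v^Tg|$, and $|v^Tg|$ is distributed as $\chi_1$.
\end{proof}

\subsection{The Chi Distribution}

We use the standard formulas
\begin{equation}
\label{eq:chi}
\E\,e^{-s\chi_d^2/2}=(1+s)^{-d/2}\quad(s\ge0),\qquad
\mu_j:=\E\,\chi_j^{\,d}=2^{d/2}\,\frac{\Gamma((j+d)/2)}{\Gamma(j/2)} .
\end{equation}
The exponent in $\mu_j$ is always $d$, and $\mu_j$ increases with $j$.

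\begin{lemma}
\label{lem:chi}
The following hold.
\begin{enumerate}
\item[(a)] $\E\exp\bigl(-a^2/(2\chi_1^2)\bigr)=e^{-a}$ for $a\ge0$.
\item[(b)] $\mu_k\mu_l\le l^d$.
\item[(c)] $\mu_j/\mu_1\le\frac12(2j/d)^d$ for $j\ge d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) This is the classical integral $I(a)=\sqrt{2/\pi}\int_0^\infty e^{-x^2/2-a^2/(2x^2)}\,dx$.
Differentiating and substituting $x\mapsto a/x$ gives $I'(a)=-I(a)$ for $a>0$. Also, $I$ is
continuous and $I(0)=1$.

(b) Since $l+1=k+d$, the gamma functions in Eq.~\eqref{eq:chi} telescope. By the
arithmetic--geometric mean inequality,
\[
\mu_k\mu_l\le\mu_k\mu_{k+d}=k(k+2)\cdots(k+2d-2)\le(k+d-1)^d=l^d .
\]

(c) The average of the projections of $g\in\mathbb{R}^j$ onto all the $d$-dimensional coordinate
subspaces is $(d/j)g$. Taking $g$ Gaussian and using the convexity of $\|\cdot\|^d$, we get
$(d/j)^d\mu_j\le\mu_d$. The duplication formula
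$\Gamma(\frac d2)\Gamma(\frac{d+1}2)=2^{1-d}\Gamma(\frac12)\Gamma(d)$ gives $\mu_d=2^{d-1}\mu_1$.
\end{proof}

\section{Randomized LU}
\label{sec:lu}

Algorithm \ref{alg:lu} is \cite[Algorithm 4.1]{SSAA}, with consecutive steps merged.

\begin{algorithm}[H]
\caption{Randomized LU decomposition \cite{SSAA}}
\label{alg:lu}
\textbf{Input:} An $m\times n$ matrix $A$ and integers $k,l$ as in Eq.~\eqref{eq:range}.\\
\textbf{Output:} Permutation matrices $P,Q$ and triangular factors $L,U$.
\begin{algorithmic}[1]
\STATE Draw an $n\times l$ Gaussian matrix $G$ and set $Y=AG$.
\STATE Obtain $P,Q_y,L_y,U_y$ from an RRLU decomposition of order $k$ of $Y$.
\STATE Set $B=L_y^\dagger PA$ and factor $BQ=L_bU_b$ by elimination with column pivoting.
\STATE Return $P$, $Q$, $L=L_yL_b$ and $U=U_b$.
\end{algorithmic}
\end{algorithm}

We prove its error bound in the following form.

\begin{theorem}
\label{thm:main}
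For every $m\times n$ matrix $A$ and every $\beta>0$, the output of Algorithm \ref{alg:lu} satisfies
\begin{equation}
\label{eq:main}
\|LU-PAQ\|\le\sqrt{1+8nl\beta^2\bigl(k(n-k)+2\bigr)^2}\;\sigma_{k+1}(A)
\end{equation}
except on an event of probability at most
$\dfrac{1}{\sqrt{2\pi d}}\Bigl(\dfrac{e}{d\beta}\Bigr)^{d}$.
\end{theorem}

The proof occupies Section \ref{sec:proof}. The main theorem of \cite{SSAA} follows at once.

\begin{corollary}[{\cite[Theorem 4.3]{SSAA}}]
\label{cor:orig}
For $\beta>0$ and $\gamma>1$, the output of Algorithm \ref{alg:lu} satisfies
\begin{equation}
\label{eq:orig}
\|LU-PAQ\|\le\Bigl(2\sqrt{2nl\beta^2\gamma^2+1}
+2\sqrt{2nl}\,\beta\gamma\bigl(k(n-k)+1\bigr)\Bigr)\sigma_{k+1}(A)
\end{equation}
with probability at least
\[
\xi=1-\frac{1}{\sqrt{2\pi d}}\Bigl(\frac{e}{d\beta}\Bigr)^{d}
-\frac{1}{4(\gamma^2-1)\sqrt{\pi n\gamma^2}}\Bigl(\frac{2\gamma^2}{e^{\gamma^2-1}}\Bigr)^{n},
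\qquad d=l-k+1 .
\]
In fact, the last term of $\xi$ may be omitted, and $\gamma=1$ is then allowed.
\end{corollary}

\begin{proof}
Put $x=\sqrt{2nl}\,\beta$ and $K=k(n-k)+1$. The factor in Eq.~\eqref{eq:main} is
\[
\sqrt{1+(2x+2xK)^2}\le\sqrt{1+4x^2}+2xK\le2\sqrt{x^2\gamma^2+1}+2x\gamma K .\qedhere
\]
\end{proof}

\subsection{Bounding the Error (Proof of Theorem \ref{thm:main})}
\label{sec:proof}

Write $\sigma=\sigma_{k+1}(A)$. Let $(V_1\ V_2)$ be an $n\times n$ orthogonal matrix of right
singular vectors of $A$, where $V_1$ holds the leading $k$ of them, so that $\|AV_2\|=\sigma$. Set
\[
H=V_1^TG,\qquad R=V_2^TG .
\]
By rotation invariance, $H$ and $R$ are independent Gaussian matrices, of sizes $k\times l$ and
$r\times l$. Almost surely $H$ has rank $k$, and we assume that it does. Thus $HH^\dagger=I$ and
$\|H^\dagger\|=1/\sigma_k(H)$. Lemma \ref{lem:det} bounds the error in terms of
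$\|R\|\,\|H^\dagger\|$, and Lemma \ref{lem:tail} bounds this product.

\begin{lemma}
\label{lem:det}
$\|LU-PAQ\|\le\sigma\sqrt{1+(\rho+1)^2\|R\|^2\|H^\dagger\|^2}$.
\end{lemma}

\begin{proof}
Steps 3 and 4 give $PAQ-LU=(I-L_yL_y^\dagger)PAQ$, and $I-L_yL_y^\dagger$ is the orthogonal
projector onto the kernel of $L_y^T$. It therefore suffices to bound $\|z^TPA\|$ for vectors $z$
with $\|z\|\le1$ and $z^TL_y=0$. Put $u=z^TPAV_1$ and $w=z^TPAV_2$. Then $\|w\|\le\sigma$ and
$\|z^TPA\|^2=\|u\|^2+\|w\|^2$.

In the sum $Y=AV_1H+AV_2R$, the first term has rank at most $k$ and the second has norm at most
$\sigma\|R\|$. Hence $\sigma_{k+1}(Y)\le\sigma\|R\|$, and Eq.~\eqref{eq:rrlu} gives
\[
\|uH+wR\|=\|z^TPY\|=\|z^T(PYQ_y-L_yU_y)\|\le\rho\,\sigma\|R\| .
\]
Consequently $\|u\|\le\|uH\|\,\|H^\dagger\|\le(\rho+1)\,\sigma\|R\|\,\|H^\dagger\|$.
\end{proof}

\begin{lemma}
\label{lem:tail}
For every $t>0$,
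\[
\Prob\bigl(\|R\|\,\|H^\dagger\|\ge t\bigr)\le\frac12\Bigl(\frac{2e\,l\,(r+1)}{d^2\,t}\Bigr)^{d}.
\]
\end{lemma}

\begin{proof}
We may assume $r\ge1$, since otherwise $\|R\|=0$. For a unit vector $v$, the length $\|R^Tv\|$ is
distributed as $\chi_l$. Lemma \ref{lem:test} with $M=R^T$ and $\phi(x)=x^d$ gives
\begin{equation}
\label{eq:R}
\E\,\|R\|^d\le\mu_l\mu_r/\mu_1 .
\end{equation}

Next, $H^\dagger e_1$ is the shortest solution of $Hy=e_1$. That is, it is the shortest vector that
has inner product $1$ with the first row of $H$ and lies in the orthogonal complement $W$ of the
other rows. Its length is the reciprocal of the length of the projection of the first row onto $W$.
Since $W$ has dimension $d$ and is independent of that row, $\|H^\dagger e_1\|$ is distributed as
$1/\chi_d$. The same holds for every unit vector in place of $e_1$, because
$H^\dagger O=(O^TH)^\dagger$ is distributed as $H^\dagger$ for every orthogonal $O$.

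Fix $c>0$ and apply Lemma \ref{lem:test} with $M=H^\dagger$ and $\phi(x)=e^{-c^2/(2x^2)}$,
$\phi(0)=0$. Evaluate the left side by Lemma \ref{lem:chi}(a), conditionally on $H$, and the right
side by Eq.~\eqref{eq:chi}, conditionally on $\chi_k$. This gives
\begin{equation}
\label{eq:laplace}
\E\,e^{-c\,\sigma_k(H)}\le\E\exp\Bigl(-\frac{c^2\chi_d^2}{2\chi_k^2}\Bigr)
=\E\Bigl(1+\frac{c^2}{\chi_k^2}\Bigr)^{-d/2}\le\frac{\mu_k}{c^d}.
\end{equation}
For $\varepsilon>0$, Markov's inequality with $c=d/\varepsilon$ yields
\begin{equation}
\label{eq:H}
\Prob\bigl(\sigma_k(H)\le\varepsilon\bigr)\le\mu_k\,(e\varepsilon/d)^d .
\end{equation}

Finally, condition on $R$, take $\varepsilon=\|R\|/t$, and use Eq.~\eqref{eq:R}:
\[
\Prob\bigl(\|R\|\,\|H^\dagger\|\ge t\bigr)\le\Bigl(\frac{e}{dt}\Bigr)^d\mu_k\,\E\,\|R\|^d
\le\Bigl(\frac{e}{dt}\Bigr)^d\mu_k\mu_l\,\frac{\mu_{r+1}}{\mu_1}.
\]
Since $r+1\ge d$, parts (b) and (c) of Lemma \ref{lem:chi} give the claim.
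\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $t=\sqrt8\,\beta\,l(r+1)/d$. By Lemma \ref{lem:tail} and the inequality
$2^{d+2}\ge8d>2\pi d$,
\[
\Prob\bigl(\|R\|\,\|H^\dagger\|\ge t\bigr)\le\frac{1}{\sqrt{2^{d+2}}}\Bigl(\frac{e}{d\beta}\Bigr)^d
\le\frac{1}{\sqrt{2\pi d}}\Bigl(\frac{e}{d\beta}\Bigr)^d .
\]
Outside this event, Lemma \ref{lem:det} bounds the error by $\sigma\sqrt{1+(\rho+1)^2t^2}$. The
function
\[
f(s)=\sqrt s\;\frac{k(s-k)+2}{s-k+1}=\sqrt s\,\Bigl(k-\frac{k-2}{s-k+1}\Bigr),\qquad s\ge k,
\]
is nondecreasing: for $k\ge2$ both factors are positive and nondecreasing, and for $k=1$ it equals
$\sqrt s+1/\sqrt s$. Therefore
\[
(\rho+1)t=\sqrt{8l}\,\beta(r+1)f(l)\le\sqrt{8l}\,\beta(r+1)f(n)
=\sqrt{8nl}\,\beta\bigl(k(n-k)+2\bigr).\qedhere
\]
\end{proof}

\begin{rem}
The estimates were chosen for brevity and are not sharp. The Wishart density gives
$\mu_k\varepsilon^d/d!$ in place of Eq.~\eqref{eq:H} \cite[proof of Lemma 4.1]{CD}, which is
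smaller by a factor of about $\sqrt{2\pi d}$. We can afford such losses because Lemma \ref{lem:det}
avoids the factors of $2$ in \cite[Lemma 4.4]{SSAA}, and because it keeps the constant $k(l-k)+1$
of the sketch, which \cite{SSAA} replaces by $k(n-k)+1$.
\end{rem}

\begin{rem}
\label{rem:range}
The statement of \cite[Theorem 4.3]{SSAA} displays only the condition $l\ge k$. The condition
$l\le\min(m,n)$ enters through \cite[Lemma 4.5]{SSAA}, and it has to be understood. The RRLU theorem
that specifies Step 2 is stated there for $l\le m$, and without $l\le n$ the bound can fail.

To see this, let $k=1$, $n=2$ and $m=l\to\infty$, and let $A_{11}=10$ and $A_{22}=1$ be the only
nonzero entries of $A$. With probability tending to $1$, both nonzero singular values of $Y$ are of
order $\sqrt l$, and some column satisfies $|Y_{1j}|\le1\le|Y_{2j}|$. The pivot $Y_{2j}$ then meets
Definition \ref{def:rrlu}, since $\rho=l$ and $\|U_{22}\|=O(\sqrt l)$. It produces an error of at
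least $10/\sqrt2$. But for $\beta=6/l$ and $\gamma=5$, the right side of Eq.~\eqref{eq:orig} tends
to $2$, while $\xi>0.99$ for large $l$.
\end{rem}

\subsection{The Second Error Bound}

The bound that \cite{SSAA} derives from subgaussian estimates corresponds to one choice of $\beta$.

\begin{corollary}
\label{cor:second}
Let $l>k$, $a_1\ge12$ and $0<c_1\le e^{-2l/(l-k)}$. With probability at least $1-e^{-l}$,
\[
\|LU-PAQ\|\le\Biggl(2\sqrt{\frac{a_1^2n}{c_1^2l}+1}
+\frac{2a_1\sqrt n}{c_1\sqrt l}\bigl(k(n-k)+1\bigr)\Biggr)\sigma_{k+1}(A).
\]
\end{corollary}

\begin{proof}
Apply Corollary \ref{cor:orig} with $\gamma=1$ and $\beta=a_1/(\sqrt2\,c_1l)$. The failure
probability is at most $e^{-l}$, because
\[
\frac{e}{d\beta}=\frac{\sqrt2\,e}{a_1}\cdot\frac ld\,c_1\le\frac ld\,e^{-2l/d}\le e^{-l/d}.\qedhere
\]
\end{proof}

Theorem 4.10 of \cite{SSAA} asserts the same inequality, for $l>(1+1/\ln k)k$ and $a_2>0$, with
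probability at least $1-e^{-a_2n}-e^{-c_2l}$. The constants defined in \cite[Section 3.2]{SSAA}
satisfy $a_1\ge6\sqrt{a_2+4}>12$, $c_2\le1$ and
\[
c_1=\frac{b}{e^2c_3}\Bigl(\frac{b}{3e^2c_3a_1}\Bigr)^{k/(l-k)},\qquad 0<b\le\tfrac14,\quad c_3\ge1 .
\]
Hence $c_1\le e^{-2-2k/(l-k)}=e^{-2l/(l-k)}$, and Corollary \ref{cor:second} contains that theorem.

\section*{Conclusion}

Both error bounds of \cite{SSAA} for the Gaussian randomized LU algorithm follow, with their
original constants, from one deterministic inequality and one tail estimate. The tail estimate comes
from testing a matrix on a Gaussian vector. It uses no eigenvalue density, net argument or
concentration theorem. It also shows that the parameter $\gamma$ and its failure term can be removed
from the original statement.

\end{document}
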